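\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\U}{U}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\sP}{\mathsf{P}}

\title[Product expansions of Bessel functions]{Product expansions of Bessel functions of matrix argument in Jack bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The power series identity of Lehner, Wettig, Guhr and Wei, proved by He, expands the Bessel function of a Hermitian matrix with two diagonal blocks into Schur functions of the blocks, with factorized coefficients. Expansions of this kind are classified for every positive Jack parameter. Any number of blocks is allowed, each with its own positive Jack parameter, and each variable may stand for finitely many proportional eigenvalues with positive multiplicities. The ratios of neighbouring coefficients are required to split into factors linear in the order of the Bessel function and the parts of the partitions. Apart from the defining series and the two-block identity, there are exactly three such expansions. They are limits of three quadratic identities for basic hypergeometric series of Macdonald polynomial argument, two of which also extend the product formulas of Clausen and Ramanujan to matrix argument.
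\end{abstract}

\maketitle

\section{Introduction}

Lehner, Wettig, Guhr and Wei reduced a Bessel-type integral over the unitary supergroup to a conjectural power series identity \cite{LWGW08}, which He proved using the Cartan decomposition of $\U(m+n)$ \cite{He18}. In terms of Schur functions, the identity says that the Bessel function of a matrix with two diagonal blocks has factorized coefficients when it is expanded in the two blocks separately. This is unexpected, because each coefficient is a sum weighted by Littlewood--Richardson numbers. It raises the question of which other ways of arranging the eigenvalues, and which other bases of Jack polynomials, lead to factorized coefficients.

Let $\theta>0$. For a box $s$ of a partition $\lambda$, let $a(s)$ and $l(s)$ be its arm and leg lengths. With $P_\lambda^{(1/\theta)}$ the monic Jack function and $(a)_k$ the rising factorial, put
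\begin{equation*}
K^\theta_\lambda=\frac{P_\lambda^{(1/\theta)}}{\prod_{s\in\lambda}(a(s)+1+\theta l(s))},\qquad [a]^\theta_\lambda=\prod_i(a-\theta(i-1))_{\lambda_i}.
\end{equation*}
A superscript equal to $\theta$ will usually be dropped. The Bessel function of an alphabet $X$ is the formal series
\begin{equation*}
F_\theta(c;X)={}_0F_1^\theta(c;X)=\sum_\lambda\frac{K_\lambda(X)}{[c]_\lambda},
\end{equation*}
where $c$ is an indeterminate. Inserting $[a]_\lambda$ or $[a]_\lambda[b]_\lambda$ in the sum defines ${}_1F_1^\theta(a;c;X)$ or ${}_2F_1^\theta(a,b;c;X)$. The values $\theta=\frac12,1,2$ correspond to real, complex and quaternionic matrices. For instance, $F_1(n;x_1,\dotsc,x_n)$ is the integral of $\exp\tr(AU+U^{-1})$ over $\U(n)$ when $A$ has eigenvalues $x_i$.

For $m\geq \ell(\mu)$ and $n\geq\ell(\nu),\ell(\lambda)$, define
\begin{align*}
V_{\mu\nu}(c)&=\frac{1}{[c-n\theta]_\mu[c-m\theta]_\nu}\prod_{i=1}^m\prod_{j=1}^n\frac{(c-\theta(i+j-1))_{\mu_i+\nu_j}}{(c-\theta(i+j-2))_{\mu_i+\nu_j}},\\
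W_\lambda(c)&=\frac{1}{[c-(n-1)\theta]_\lambda}\prod_{1\leq i<j\leq n}\frac{(c-\theta(i+j-2))_{\lambda_i+\lambda_j}}{(c-\theta(i+j-3))_{\lambda_i+\lambda_j}}.
\end{align*}
Increasing $m$ or $n$ changes neither expression. He's identity \cite[Corollary 1]{He18} is the case $\theta=1$ of
\begin{equation}
\label{eq: two block}
F_\theta(c;X,Y)=\sum_{\mu,\nu}V_{\mu\nu}(c)K_\mu(X)K_\nu(Y).
\end{equation}
For general $\theta$, this is a reformulation of Kadell's integral of two Jack polynomials \cite{K93,W05}, and it is not claimed as new. The first result gives three further expansions. Two of them change the Jack parameter.

\begin{theorem}
\label{thm: expansions}
Let $\theta>0$. Then, with every symbol on the right taken at parameter $\theta$,
\begin{align}
F_{2\theta}(c;X)&=\sum_\lambda W_\lambda(c)\,K_\lambda(X),\label{eq: bessel 1}\\
F_{\theta/2}(c;X,X)&=\sum_\lambda\frac{[c-\frac{1+\theta}{2}]_\lambda}{[c]_\lambda}\,W_\lambda(2c-1-\theta)\,K_\lambda(4X),\label{eq: bessel 2}\\
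F_\theta(c;X,-X)&=\sum_\lambda\frac{W_\lambda(c-\theta)}{[\frac c2]_\lambda[\frac{c+1}{2}]_\lambda}\,K_\lambda(-X^2/4).\label{eq: bessel 3}
\end{align}
\end{theorem}

Scalars and powers act on an alphabet letter by letter, so that $-X^2/4$ has letters $-x^2/4$.

The second result says that the list is complete in the following sense. A \emph{block} is a pair $(\rho,\eta)$, where $\eta>0$ and $\rho=\sum_ir_i\delta_{\zeta_i}$ is a non-empty finite sum of point masses, with distinct $\zeta_i\in\mathbf{C}\setminus\{0\}$ and real $r_i>0$. Let $\rho X$ be the alphabet in which each $x\in X$ contributes $\zeta_ix$ with multiplicity $r_i$. In terms of power sums,
\begin{equation*}
p_k(\rho X)=\rho_k\,p_k(X),\qquad \rho_k=\sum_ir_i\zeta_i^k.
\end{equation*}
The \emph{period} of the block is the largest $d$ such that $\rho$ is invariant under the $d$th roots of unity. Then $\rho_k=0$ unless $d$ divides $k$. Hence any blocks $(\rho^j,\eta_j)$, $1\leq j\leq m$, with periods $d_j$ determine a unique expansion
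\begin{equation}
\label{eq: general expansion}
F_\theta(c;\rho^1X_1,\dotsc,\rho^mX_m)=\sum_{\boldsymbol{\lambda}=(\lambda^1,\dotsc,\lambda^m)}w_{\boldsymbol\lambda}(c)\prod_{j=1}^mK^{\eta_j}_{\lambda^j}\bigl(X_j^{d_j}\bigr)
\end{equation}
in infinite alphabets, with $w_{\boldsymbol\lambda}\in\mathbf{C}(c)$.

Call \eqref{eq: general expansion} a \emph{product expansion} if no $w_{\boldsymbol\lambda}$ is zero and the following holds. Fix a bound on the lengths of the partitions, and fix one row of one of them. Then, whenever a box can be added to that row, doing so multiplies $w_{\boldsymbol\lambda}$ by
\begin{equation*}
C\prod_k\bigl(c+L_k(\boldsymbol\lambda)\bigr)^{\pm1}.
\end{equation*}
Here the product is finite, the $L_k$ are complex affine functions of the parts, and $C$, the $L_k$ and the signs depend only on the bound and the row. The expansions \eqref{eq: two block}--\eqref{eq: bessel 3} visibly have this property.

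\begin{theorem}
\label{thm: classification}
Let $\theta>0$. Up to multiplying the points of each $\rho^j$ by a common constant, \eqref{eq: general expansion} is a product expansion exactly when the list of blocks is one of the following:
\begin{enumerate}
\item[(i)] $(\delta_1,\theta)$, which gives the defining series;
\item[(ii)] $(\delta_1,\theta),(\delta_1,\theta)$, which gives \eqref{eq: two block};
\item[(iii)] $(\delta_1,\theta/2)$, which gives \eqref{eq: bessel 1};
\item[(iv)] $(2\delta_1,2\theta)$, which gives \eqref{eq: bessel 2};
\item[(v)] $(\delta_1+\delta_{-1},\theta)$, which gives \eqref{eq: bessel 3}.
\end{enumerate}
\end{theorem}

In particular, no product expansion has three blocks, and none involves cube roots of unity. The latter is in contrast with the degenerate case $\theta=0$. There $F_\theta$ is a product of classical series, and Henrici showed that $\prod_{\zeta^3=1}{}_0F_1(c;\zeta x)$ is hypergeometric \cite{H87}.

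Theorem \ref{thm: expansions} is a limit of three identities for Macdonald polynomials, stated in Theorem \ref{thm: macdonald}. An intermediate limit is a Clausen formula for functions of matrix argument (Corollary \ref{cor: gauss}). The proof of Theorem \ref{thm: classification} compares two kinds of information about a partition with one long row. The first comes from the expansion of $\log F_\theta$ for large $c$, and the second from the leftmost pole in $c$.

The closest earlier results concern special values of $\theta$. Bonzom, Chapuy and Do{\l}\k{e}ga proved \eqref{eq: bessel 2} for $\theta=1$ \cite[Theorem 4.1]{BCD21}, and deduced a conjecture of Oliveira and Novaes \cite{ON21}. Nakahama computed weighted Bergman norms for symmetric pairs of holomorphic type \cite[Theorems 5.1 and 6.1]{N23}. His formulas amount to the cases of \eqref{eq: two block}--\eqref{eq: bessel 2} which come from inclusions of Jordan algebras. In arbitrary rank these are $\theta\in\{\frac12,1\}$ for \eqref{eq: bessel 1} and $\theta\in\{1,2\}$ for \eqref{eq: bessel 2}. The identities for general $\theta$, their Macdonald versions and the classification appear to be new.

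The method used for Theorem \ref{thm: macdonald} is a known one. Principal specialization and evaluation symmetry are applied to the binomial and Cauchy identities in \cite{BF99,W05}, and here they are applied to identities of Littlewood type. Rains related the same three Littlewood identities to quadratic transformations of elliptic Selberg integrals \cite{R12,R18}, and the averages computed along the way may be degenerations of his integrals.

The last section rewrites \eqref{eq: bessel 1} as an average over a Jacobi ensemble. For large even integers $c$, this expresses the Bessel function with the octonionic parameter $\theta=4$, in any number of variables, through integrals over compact symplectic groups.

\section{Symmetric Functions}
\label{sec: background}

The known results needed later are gathered here. The standard reference is \cite[Ch. VI]{M95}.

Let $P_\lambda(X;q,t)$ be the Macdonald functions, with $q,t$ indeterminates. Write $n(\lambda)=\sum(i-1)\lambda_i$ and $(a)_\lambda=(a;q,t)_\lambda=\prod_i(at^{1-i};q)_{\lambda_i}$, and let
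\begin{equation*}
h_\lambda=\prod_{s\in\lambda}(1-q^{a(s)}t^{l(s)+1}),\qquad h'_\lambda=\prod_{s\in\lambda}(1-q^{a(s)+1}t^{l(s)}),\qquad \sP_\lambda=\frac{t^{n(\lambda)}P_\lambda}{h'_\lambda}.
\end{equation*}
For $\ell(\lambda)\leq N$, let $Z_\lambda=Z^N_\lambda=(q^{\lambda_i}t^{N-i})_{i=1}^N$, and in $N$ variables put $\widehat P_\lambda=P_\lambda/P_\lambda(Z_0)$. The principal specialization and the evaluation symmetry are
\begin{equation}
\label{eq: symmetry}
P_\lambda(Z_0)=\frac{t^{n(\lambda)}(t^N)_\lambda}{h_\lambda},\qquad \widehat P_\lambda(Z_\nu)=\widehat P_\nu(Z_\lambda).
\end{equation}
If $Y$ has $N$ letters, the Cauchy identity and the binomial theorem read
\begin{gather}
\label{eq: cauchy}
\Pi_{q,t}(X;Y):=\prod_{x,y}\frac{(txy;q)_\infty}{(xy;q)_\infty}=\sum_{\ell(\lambda)\leq N}(t^N)_\lambda\sP_\lambda(X)\widehat P_\lambda(Y),\\
\label{eq: binomial}
\sum_\lambda(a)_\lambda\sP_\lambda(X)=\prod_x\frac{(ax;q)_\infty}{(x;q)_\infty}.
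\end{gather}

Let $\nu^2=(\nu_1,\nu_1,\nu_2,\nu_2,\dotsc)$ and $2\nu=(2\nu_1,2\nu_2,\dotsc)$. The first two identities below are due to Macdonald. The third was conjectured by Kawanaka and proved by Langer, Schlosser and Warnaar.

\begin{proposition}[{\cite[VI.7, Ex. 4]{M95}, \cite{LSW09}}]
\label{prop: littlewood}
Let
\begin{equation*}
\Xi_{q,t}(X)=\prod_{i<j}\frac{(tx_ix_j;q)_\infty}{(x_ix_j;q)_\infty}.
\end{equation*}
Then
\begin{align*}
\sum_\nu A_\nu P_{\nu^2}(X;q,t)&=\Xi_{q,t}(X),\\
\sum_\nu B_\nu P_{2\nu}(X;q,t)&=\Xi_{q,t}(X)\prod_i\frac{(qtx_i^2;q^2)_\infty}{(x_i^2;q^2)_\infty},\\
\sum_\nu C_\nu P_\nu(X;q^2,t^2)&=\Xi_{q^2,t^2}(X)\prod_i\frac{(-tx_i;q)_\infty}{(x_i;q)_\infty},
\end{align*}
where $A_\nu$, $B_\nu$ and $C_\nu$ are the products over $s\in\nu$ of
\begin{equation*}
\frac{1-q^{a(s)}t^{2l(s)+1}}{1-q^{a(s)+1}t^{2l(s)}},\qquad\frac{1-q^{2a(s)+1}t^{l(s)+1}}{1-q^{2a(s)+2}t^{l(s)}},\qquad\frac{1+q^{a(s)}t^{l(s)+1}}{1-q^{a(s)+1}t^{l(s)}}
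\end{equation*}
respectively.
\end{proposition}

When $t=q^\theta$ and $q\to1$, the function $(1-q)^{|\lambda|}\sP_\lambda$ tends to $K_\lambda$ and $(1-q)^{-|\lambda|}(q^a)_\lambda$ tends to $[a]_\lambda$. The Jack functions satisfy
\begin{equation}
\label{eq: jack binomial}
\sum_\lambda K_\lambda=e^{p_1},\qquad\sum_\lambda[a]_\lambda K_\lambda(X)=\prod_x(1-x)^{-a}.
\end{equation}
If $1^r$ denotes the specialization with all power sums equal to $r$, then
\begin{equation}
\label{eq: jack evaluation}
K_\lambda(1^r)=\frac{[r\theta]_\lambda}{\prod_{s\in\lambda}(a(s)+1+\theta l(s))(a(s)+\theta+\theta l(s))}.
\end{equation}
The next statement is the confluent form of the system which Yan and Kaneko established for ${}_2F_1^\theta$.

\begin{proposition}[{\cite{Y92,Kan93}}]
\label{prop: pde}
The function $F=F_\theta(c;x_1,\dotsc,x_n)$ satisfies, for each $i$,
\begin{equation*}
x_i\partial_i^2F+(c-(n-1)\theta)\partial_iF+\theta\sum_{j\neq i}\frac{x_i\partial_iF-x_j\partial_jF}{x_i-x_j}=F.
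\end{equation*}
\end{proposition}

\section{Proof of Theorem \ref{thm: expansions}}
\label{sec: expansions}

The identities are first proved for Macdonald polynomials. Define
\begin{align*}
\Phi_{q,t}(a,b;c;X)&=\sum_\lambda\frac{(a)_\lambda(b)_\lambda}{(c)_\lambda}\sP_\lambda(X),\\
W_\lambda(c;q,t)&=\frac{1}{(ct^{1-n})_\lambda}\prod_{1\leq i<j\leq n}\frac{(ct^{2-i-j};q)_{\lambda_i+\lambda_j}}{(ct^{3-i-j};q)_{\lambda_i+\lambda_j}},\\
T_\lambda(a,b;X;q,t)&=(a)_\lambda(b)_\lambda W_\lambda(ab/t;q,t)\,\sP_\lambda(X).
\end{align*}
Replacing $n\geq\ell(\lambda)$ by $n+1$ multiplies the double product by $(ct^{-n})_\lambda/(ct^{1-n})_\lambda$, so $W_\lambda(c;q,t)$ is independent of $n$.

\begin{theorem}
\label{thm: macdonald}
As formal series with coefficients rational in $a,b,q,t$,
\begin{align}
\Phi_{q,t^2}(a,b;ab/t;X)&=\sum_\lambda T_\lambda(a,b;X;q,t),\label{eq: mac 1}\\
\Phi_{q^2,t}(a,b;abq;X,qX)&=\sum_\lambda\frac{(ab/t;q^2,t^2)_\lambda}{(abq;q^2,t^2)_\lambda}\,T_\lambda(a,b;X;q,t),\label{eq: mac 2}\\
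\Phi_{q,t}(a,b;-ab;X,-X)&=\sum_\lambda\frac{(ab/t;q,t^2)_{2\lambda}}{(-ab;q,t^2)_{2\lambda}}\,T_\lambda(a^2,b^2;X^2;q^2,t^2).\label{eq: mac 3}
\end{align}
\end{theorem}

For $t=1$ and one variable, \eqref{eq: mac 2} is Jackson's $q$-analogue of Clausen's formula and \eqref{eq: mac 3} is a product formula of Srivastava; see \cite[Section 3]{S16}.

The following lemma is a form of the Heine transformation of \cite{BF99}.

\begin{lemma}
\label{lemma: heine}
Fix $N\geq1$, $\tau\in\mathbf{Q}(q,t)$ and a formal variable $z$. Put $a=t^N$, $b=zt^{N-1}$ and
\begin{equation*}
\omega_\nu=z^{|\nu|}t^{2n(\nu)}\frac{(a)_\nu(\tau)_\nu}{h_\nu h'_\nu},\qquad E[f]=\frac{\sum_\nu\omega_\nu f(Z_\nu)}{\sum_\nu\omega_\nu},
\end{equation*}
the sums being over $\ell(\nu)\leq N$. Then $E[\Pi_{q,t}(X;\cdot)]=\Phi_{q,t}(a,b;\tau b;X)$.
\end{lemma}

\begin{proof}
By \eqref{eq: symmetry}, $\omega_\nu\widehat P_\mu(Z_\nu)=(\tau)_\nu\sP_\nu(zZ_\mu)$. Summing with \eqref{eq: binomial} and dividing by the case $\mu=0$ gives $E[\widehat P_\mu]=(b)_\mu/(\tau b)_\mu$. Now apply $E$ to \eqref{eq: cauchy}.
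\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: macdonald}]
In each degree, both sides are rational in $a$ and $b$. It is therefore enough to keep $b$ indeterminate and to treat infinitely many values of $a$. If $a=t^n$ and $\ell(\lambda)\leq n$, let $Y_\lambda$ be the alphabet with letters $(ab/t)^{1/2}q^{\lambda_i}t^{1-i}$, $1\leq i\leq n$. Directly from the definitions,
\begin{equation}
\label{eq: xi ratio}
\frac{\Xi_{q,t}(Y_\lambda)}{\Xi_{q,t}(Y_0)}=(b)_\lambda W_\lambda(ab/t;q,t).
\end{equation}
For such $a$, the terms with $\ell(\lambda)>n$ on the right of \eqref{eq: mac 1}--\eqref{eq: mac 3} vanish.

For \eqref{eq: mac 1}, use Lemma \ref{lemma: heine} with parameters $(q,t^2)$ and $\tau=t^{2N-1}$. Thus $n=2N$, $a=t^{2N}$ and $b=zt^{2N-2}$. One has $\Pi_{q,t^2}(X;Y)=\Pi_{q,t}(X;Y,tY)$, and at the $\nu$th point of the sum the alphabet $(Y,tY)$ is $Z^{2N}_{\nu^2}$. A box of $\nu$ with arm $i$ and leg $j$ gives two boxes of $\nu^2$, with arm $i$ and legs $2j$ and $2j+1$. Moreover $n(\nu^2)=4n(\nu)+|\nu|$ and $(a;q,t)_{\nu^2}=(a;q,t^2)_\nu(\tau;q,t^2)_\nu$. By \eqref{eq: symmetry} this gives $\omega_\nu=A_\nu P_{\nu^2}(Y_0;q,t)$, and then
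\begin{equation*}
\omega_\nu\widehat P_\lambda(Z^{2N}_{\nu^2};q,t)=A_\nu P_{\nu^2}(Y_\lambda;q,t).
\end{equation*}
By Proposition \ref{prop: littlewood}, the average of $\widehat P_\lambda(Y,tY;q,t)$ is \eqref{eq: xi ratio}. Expanding $\Pi_{q,t}(X;Y,tY)$ by \eqref{eq: cauchy} and applying $E$ proves \eqref{eq: mac 1}.

For \eqref{eq: mac 2}, use parameters $(q^2,t)$ and $\tau=qt^N$, with $n=N$. Here $\Pi_{q^2,t}(X,qX;Y)=\Pi_{q,t}(X;Y)$, and the $\nu$th point is $Z_{2\nu}$. A box of $\nu$ with arm $i$ and leg $j$ gives two boxes of $2\nu$, with leg $j$ and arms $2i$ and $2i+1$. Also $(a;q,t)_{2\nu}=(a;q^2,t)_\nu(\tau;q^2,t)_\nu$. Hence $\omega_\nu=B_\nu P_{2\nu}(Y_0;q,t)$ and
\begin{equation*}
\omega_\nu\widehat P_\lambda(Z_{2\nu};q,t)=B_\nu P_{2\nu}(Y_\lambda;q,t).
\end{equation*}
By Proposition \ref{prop: littlewood}, the average of $\widehat P_\lambda(Y;q,t)$ is \eqref{eq: xi ratio} multiplied by $(ab/t;q^2,t^2)_\lambda/(abq;q^2,t^2)_\lambda$. Together with \eqref{eq: cauchy}, this proves \eqref{eq: mac 2}.

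For \eqref{eq: mac 3}, use parameters $(q,t)$ and $\tau=-t^N$, with $n=N$. Here $\Pi_{q,t}(X,-X;Y)=\Pi_{q^2,t^2}(X^2;Y^2)$. Factoring differences of squares in \eqref{eq: symmetry} gives $\omega_\nu=C_\nu P_\nu(Y_0^2;q^2,t^2)$, and so
\begin{equation*}
\omega_\nu\widehat P_\lambda(Z_\nu^2;q^2,t^2)=C_\nu P_\nu(Y_\lambda^2;q^2,t^2).
\end{equation*}
By Proposition \ref{prop: littlewood}, the average of $\widehat P_\lambda(Y^2;q^2,t^2)$ is \eqref{eq: xi ratio} with $a,b,q,t$ squared, multiplied by $(ab/t;q,t^2)_{2\lambda}/(-ab;q,t^2)_{2\lambda}$. This proves \eqref{eq: mac 3}.
\end{proof}

\begin{corollary}
\label{cor: gauss}
Let $\theta>0$ and let $a,b,c$ be indeterminates. Then
\begin{gather}
{}_2F_1^{2\theta}(a,b;a+b-\theta;X)=\sum_\lambda[a]_\lambda[b]_\lambda W_\lambda(a+b-\theta)K_\lambda(X),\label{eq: gauss}\\
\begin{split}
&{}_2F_1^{\theta/2}\bigl(a,b;a+b+\tfrac12;X,X\bigr)\\
&\qquad=\sum_\lambda\frac{[2a]_\lambda[2b]_\lambda[a+b-\frac\theta2]_\lambda}{[a+b+\frac12]_\lambda}W_\lambda(2a+2b-\theta)K_\lambda(X),
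\end{split}\label{eq: clausen}\\
{}_1F_1^\theta(a;c;X,-X)=\sum_\lambda\frac{[a]_\lambda[c-a]_\lambda}{[\frac c2]_\lambda[\frac{c+1}2]_\lambda}W_\lambda(c-\theta)K_\lambda(X^2/4).\label{eq: ramanujan}
\end{gather}
\end{corollary}

\begin{proof}
Put $t=q^\theta$. Replace $(a,b)$ by $(q^a,q^b)$ in \eqref{eq: mac 1} and by $(q^{2a},q^{2b})$ in \eqref{eq: mac 2}. In \eqref{eq: mac 3}, replace $(a,b,X)$ by $(q^a,-q^{c-a},(1-q)X/2)$. Then let $q\to1$ in each degree. In the last case use $(x)_{2k}=4^k(\frac x2)_k(\frac{x+1}2)_k$.
\end{proof}

Since $W_{(k)}(c)=1/(c)_k$, the one-variable limits of \eqref{eq: clausen} and \eqref{eq: ramanujan} as $\theta\to0$ are Clausen's formula for ${}_2F_1(a,b;a+b+\frac12;x)^2$ and Ramanujan's formula for ${}_1F_1(a;c;x)\,{}_1F_1(a;c;-x)$.

\begin{proof}[Proof of Theorem \ref{thm: expansions}]
In \eqref{eq: gauss} and \eqref{eq: clausen}, replace $X$ by $X/(ab)$ and let $a\to\infty$ with $a+b$ fixed. In \eqref{eq: ramanujan}, replace $X$ by $X/a$ and let $a\to\infty$ with $c$ fixed.
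\end{proof}

Because \eqref{eq: two block} is used below, note that the same argument recovers it. Take $\tau=a$ in Lemma \ref{lemma: heine}. Then \eqref{eq: symmetry} and \eqref{eq: cauchy} give the $q$-analogue of Kadell's integral \cite{W05},
\begin{equation*}
E[\widehat P_\mu\widehat P_\nu]=\frac{\Pi_{q,t}(zZ_\mu;Z_\nu)}{\Pi_{q,t}(zZ_0;Z_0)}=\prod_{i,j=1}^N\frac{(abt^{1-i-j};q)_{\mu_i+\nu_j}}{(abt^{2-i-j};q)_{\mu_i+\nu_j}}.
\end{equation*}
After division by $(b)_\mu(b)_\nu$, this is a rational function of $ab$ which does not depend on $N$, and is the $q$-analogue of $V_{\mu\nu}$. Apply $E$ to $\Pi_{q,t}(X;\cdot)\Pi_{q,t}(Y;\cdot)$, extend rationally in $a$, and take the two limits used for \eqref{eq: bessel 1}. The result is \eqref{eq: two block}.

\section{Bessel Functions of Large Order}
\label{sec: large order}

This section prepares the proof of Theorem \ref{thm: classification}. All estimates refer to $c\to\infty$ and are meant coefficient by coefficient in a formal power series. Let $u(y)=(\sqrt{1+4y}-1)/2$, so that $u+u^2=y$, and put
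\begin{equation*}
\phi(y)=\int_0^y\frac{u(s)}{s}\,ds,\qquad\Lambda(y,y')=\log\frac{(1+u(y))(1+u(y'))}{1+u(y)+u(y')}.
\end{equation*}
The next lemma gives the first two terms of the usual genus expansion of $\log F_\theta$ (compare \cite{BCD21}). A short proof is included.

\begin{lemma}
\label{lemma: log}
There is a power series $\psi$ with $\psi(0)=0$ such that, for every $n$,
\begin{equation*}
\log F_\theta(c;c^2y_1,\dotsc,c^2y_n)=\sum_i\bigl(c\phi(y_i)+\psi(y_i)\bigr)+\theta\sum_{i<j}\Lambda(y_i,y_j)+O(c^{-1}).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\vartheta_i=y_i\,\partial/\partial y_i$ and $v_i=c^{-1}\vartheta_i\log F_\theta$. Proposition \ref{prop: pde} becomes
\begin{equation*}
v_i+v_i^2-y_i=\frac1c\biggl(v_i-\vartheta_iv_i+\theta\sum_{j\neq i}\Bigl(v_i-\frac{y_i(v_i-v_j)}{y_i-y_j}\Bigr)\biggr).
\end{equation*}
The bracket is a degree-preserving linear operator on permutation-equivariant tuples $(v_1,\dotsc,v_n)$, and it does not involve $c$. The $v_i$ have no constant term, so induction on the degree shows that their coefficients lie in $\mathbf{C}[[c^{-1}]]$. The leading term of $v_i$ is $u_i=u(y_i)$. Since $y_i-y_j=(u_i-u_j)(1+u_i+u_j)$, the coefficient of $c^{-1}$ in $v_i$ is
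\begin{equation*}
\frac{u_i-\vartheta_iu_i}{1+2u_i}+\theta\sum_{j\neq i}\frac{u_iu_j}{(1+2u_i)(1+u_i+u_j)}.
\end{equation*}
The first term depends only on $y_i$, and the $j$th summand is $\vartheta_i\Lambda(y_i,y_j)$.
\end{proof}

As $n$ is arbitrary, Lemma \ref{lemma: log} is a statement about symmetric functions, and the power sums in it may be specialized. Let $\rho,\rho'$ be the measures of two blocks, possibly equal, with periods $d,d'$. For single variables $x,x'$, write
\begin{equation*}
f(x)=F_\theta(c;\rho x)=\sum_kw_k\frac{x^{dk}}{k!},\qquad[x'^{d'}]F_\theta(c;\rho x,\rho'x')=\sum_km_k\frac{x^{dk}}{k!},
\end{equation*}
where the square bracket extracts a coefficient. Primes mark the quantities belonging to $\rho'$. Assume that all $w_k$ and $w'_1$ are non-zero, and define
\begin{equation*}
R(c,k)=\frac{w_{k+1}}{w_1w_k},\qquad M(c,k)=\frac{m_k}{w'_1w_k}.
\end{equation*}
Because $w_1$ is a multiple of $\rho_d$, the assumption gives $\rho_d\neq0$. The Taylor coefficients of $u$ are signed Catalan numbers, and therefore
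\begin{equation*}
\chi(y):=\frac1d\sum_ir_iu(\zeta_iy)=\gamma y^d+\dotsb\qquad\text{with }\gamma\neq0.
\end{equation*}
For a sequence $S=S(c,k)$ of Laurent series in $c^{-1}$, let
\begin{equation*}
\langle S\rangle=\frac1{f(x)}\sum_kS(c,k)\,w_k\frac{x^{dk}}{k!}\qquad\text{at }x=c^2y.
\end{equation*}
Finally put $\kappa=k/c$. Any element $S_0(\kappa)+S_1(\kappa)c^{-1}+\dotsb$ of $\mathbf{C}[[\kappa,c^{-1}]]$ defines such a sequence.

\begin{lemma}
\label{lemma: averages}
Let $v=(dc)^{-1}y\partial_y\log f(c^2y)$. Then $v=\chi+O(c^{-1})$, and
\begin{align}
\langle kS\rangle&=\bigl(cv+d^{-1}y\partial_y\bigr)\langle S\rangle&&\text{for every }S,\label{eq: avg k}\\
\langle S\rangle&=S_0(\chi)+O(c^{-1})&&\text{for }S\in\mathbf{C}[[\kappa,c^{-1}]].\label{eq: avg S}
\end{align}
Moreover,
\begin{equation}
\label{eq: avg RM}
\langle R\rangle=\frac{\chi}{\gamma y^d}+O(c^{-1}),\qquad\langle M\rangle=1+\frac{\theta\Psi}{c}+O(c^{-2}),
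\end{equation}
where $\Psi(y)=(\rho'_{d'}/\gamma')\sum_ir_i\,[y'^{d'}]\Lambda(\zeta_iy,y')$.
\end{lemma}

\begin{proof}
Lemma \ref{lemma: log} gives the estimate for $v$, and its coefficient of $y^d$ gives $c^{2d}w_1=c\gamma+O(1)$. Equation \eqref{eq: avg k} follows by differentiating $f\langle S\rangle$. Iterating it gives $\langle\kappa^j\rangle=\chi^j+O(c^{-1})$. Each coefficient of $\langle S\rangle$ involves only finitely many $k$, so these relations can be summed $c^{-1}$-adically, which proves \eqref{eq: avg S}.

Next, $w_1\langle R\rangle$ is the derivative of $\log f$ with respect to $x^d$, so $\langle R\rangle=cv/(w_1c^{2d}y^d)$. Similarly, $w'_1\langle M\rangle$ is the coefficient of $x'^{d'}$ in $\log F_\theta(c;\rho x,\rho'x')$. With $x'=c^2y'$, Lemma \ref{lemma: log} gives
\begin{equation*}
\log\frac{F_\theta(c;\rho x,\rho'x')}{F_\theta(c;\rho x)F_\theta(c;\rho'x')}=\theta\sum_{i,j}r_ir'_j\Lambda(\zeta_iy,\zeta'_jy')+O(c^{-1}).
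\end{equation*}
Take the coefficient of $y'^{d'}$ and divide by $c^{2d'}w'_1=c\gamma'+O(1)$.
\end{proof}

Call an expression
\begin{equation*}
S(c,k)=\prod_i(c+\beta_ik+\alpha_i)^{\varepsilon_i},\qquad\varepsilon_i=\pm1,\quad\sum_i\varepsilon_i=0,
\end{equation*}
a \emph{balanced product}. It lies in $\mathbf{C}[[\kappa,c^{-1}]]$, with $S_0=\prod_i(1+\beta_i\kappa)^{\varepsilon_i}$. If $S_0=1$, then
\begin{equation}
\label{eq: simple poles}
S_1(\kappa)=\sum_i\frac{\varepsilon_i\alpha_i}{1+\beta_i\kappa},
\end{equation}
which has only simple poles.

\begin{lemma}
\label{lemma: line}
Let $S$ be a balanced product, let $\alpha\in\mathbf{C}$, and let $e\in\mathbf{Z}$ be the order of vanishing of $S_0$ at $\kappa=-1/d$. Suppose that for all large $k$ the rational function $c\mapsto S(c,k)$ has a finite non-zero value $s_k$ at $c=\alpha-dk$. Then $k^es_k$ has a finite non-zero limit.
\end{lemma}

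\begin{proof}
Cancel the factors which occur with both signs. On the line $c=\alpha-dk$, the factors with $\beta_i\neq d$ have degree one in $k$, and their exponents sum to $-e$. The remaining factors are constant on the line. Any of these which vanish are identical, so they occur with the same sign and would make $s_k$ zero or infinite for large $k$.
\end{proof}

\section{Proof of Theorem \ref{thm: classification}}
\label{sec: classification}

The five listed cases are product expansions, by the definition of $F_\theta$ and \eqref{eq: two block}--\eqref{eq: bessel 3}. Assume throughout this section that \eqref{eq: general expansion} is a product expansion. Setting an alphabet equal to zero shows that every non-empty sublist of the blocks also gives one. The supports, periods, multiplicities and Jack parameters of the blocks are determined in that order.

Two general facts are used repeatedly. The first concerns poles. In degree $s\geq1$, all poles of $F_\theta$ are real and at least $1-s$. Only $\lambda=(s)$ contributes a pole at $c=1-s$, and it is simple. Also, $(\theta)_sK_{(s)}$ is the part of degree $s$ of $\prod(1-x)^{-\theta}$. Therefore:
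\begin{equation}
\label{eq: residue}
\begin{gathered}
\text{in degree $s$, the residue of $F_\theta$ at $c=1-s$}\\
\text{is a non-zero multiple of $\textstyle\prod_x(1-x)^{-\theta}$.}
\end{gathered}
\end{equation}

The second concerns branching. For $j,k\geq1$, the coefficient of $x^kK^\eta_{(1^j)}(Y)/k!$ in any series $\sum w_\lambda K^\eta_\lambda(x,Y)$ is
\begin{equation}
\label{eq: branching}
\frac{j\eta\,w_{(k+1,1^{j-1})}+k\,w_{(k,1^j)}}{k+j\eta}.
\end{equation}
Indeed, only these two shapes exceed $(1^j)$ by a horizontal strip of size $k$. Their weights add up to $1$ because $\sum K^\eta_\lambda=e^{p_1}$. The leading monomial of $K^\eta_{(k,1^j)}$ shows that its weight is $k/(k+j\eta)$.

Now fix a block $(\rho,\eta)$ and use the notation of Section \ref{sec: large order}. By assumption, $R$ is a balanced product. So is $M$ when $\rho'$ belongs to another block of the list. When instead $x$ and $x'$ are two letters of the same block, \eqref{eq: branching} gives
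\begin{equation}
\label{eq: MRN}
(k+\eta)M=\eta R+kN,\qquad\text{where }N(c,k)=\frac{w_{(k,1)}}{w_1w_k}.
\end{equation}
The coefficient of $y^d$ in \eqref{eq: avg RM} shows that $M(c,1)\to1$, so $N(c,1)\to1$. Hence the product formula for $N$ is also a balanced product. Use it to define $N$ at $k=0$, where \eqref{eq: MRN} remains true because $M=R=1$.

\begin{lemma}
\label{lemma: support}
After rescaling, each block has $\rho=r\sum_{\zeta^d=1}\delta_\zeta$ for some $r>0$.
\end{lemma}

\begin{proof}
Write
\begin{equation*}
G=\prod_i(1-\zeta_ix)^{-\theta r_i}=\sum_kg_k\frac{\xi^k}{k!},\qquad\xi=x^d,
\end{equation*}
so that $g_1=\theta\rho_d/d\neq0$. By \eqref{eq: MRN}, there are coprime polynomials $A(c,k)$ and $B(c,k)$ with $Aw_{k+1}=Bm_k$ for $k\geq1$. Let $A^*(k)$ and $B^*(k)$ be their restrictions to the line $c=1-d(k+1)$. By coprimality these are not both identically zero. Taking residues with \eqref{eq: residue} gives
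\begin{equation*}
A^*(k)g_{k+1}=g_1B^*(k)g_k\qquad(k\geq1).
\end{equation*}
With $\vartheta=\xi\partial_\xi$, it follows that $\vartheta A^*(\vartheta-1)G-g_1\xi B^*(\vartheta)G$ is a constant multiple of $\xi$. In this differential equation, the coefficient of the highest power of $\vartheta$ is a non-zero polynomial of degree at most one in $\xi$. So at most one finite non-zero value of $\xi$ is singular. Since $G$ is singular at every $x=1/\zeta_i$, the numbers $\zeta_i^d$ coincide. The invariance of $\rho$ now gives the claim.
\end{proof}

\begin{lemma}
\label{lemma: period}
For every block, $N_0=1$. If there are at least two blocks, then $M_0=1$ for any two of them and all periods equal $1$. If there is one block, then either $d=1$, or $d=2$ and $\eta=r^2\theta$.
\end{lemma}

\begin{proof}
Let $I$ be a non-empty set of $d$th roots of unity, of size $1$ or $d-1$. The branch points $-1/(4\zeta)$ are distinct. Hence there is a loop along which $u(\zeta y)$ is continued to $-1-u(\zeta y)$ for $\zeta\in I$ and is unchanged for the other $\zeta$. On the new branch, near $y=0$,
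\begin{equation*}
\chi=\frac rd\Bigl(-|I|+\Bigl(\sum_{\zeta\notin I}\zeta-\sum_{\zeta\in I}\zeta\Bigr)y+O(y^2)\Bigr).
\end{equation*}
The coefficient of $y$ is non-zero by the choice of $I$. So a function of the form \eqref{eq: simple poles}, evaluated at $\chi$, has at most a simple pole at $y=0$ on this branch. On the other hand, $[y'^{d'}]\Lambda(y,y')$ is a polynomial in $-1/(1+u(y))$ of degree $d'$ with leading coefficient $1/d'$. As $\rho'_{d'}=d'r'$, the new branch has
\begin{equation}
\label{eq: psi pole}
\Psi=\frac{rr'}{\gamma'}\sum_{\zeta\in I}(\zeta y)^{-d'}+O(y^{1-d'})\qquad(y\to0).
\end{equation}

Suppose first that $\rho$ and $\rho'$ come from two different blocks. Then \eqref{eq: avg S} and \eqref{eq: avg RM} give $M_0=1$. Applying \eqref{eq: avg S} to $c(M-1)$ gives $M_1(\chi)=\theta\Psi$. With $I=\{1\}$, the pole in \eqref{eq: psi pole} forces $d'=1$.

Now take both letters from one block. By \eqref{eq: MRN}, $k(N-1)=k(M-1)+\eta(M-R)$. So \eqref{eq: avg k} and \eqref{eq: avg RM} give
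\begin{equation*}
\langle k(N-1)\rangle=\theta\chi\Psi+\eta-\frac{\eta\chi}{\gamma y^d}+O(c^{-1}).
\end{equation*}
Dividing by $c$ and using \eqref{eq: avg S} shows that $N_0=1$. Then $k(N-1)$ lies in $\mathbf{C}[[\kappa,c^{-1}]]$ with leading term $\kappa N_1(\kappa)$, and therefore
\begin{equation*}
N_1(\chi)=\theta\Psi+\frac\eta\chi-\frac{\eta}{\gamma y^d}.
\end{equation*}
On the new branch, the coefficient of $y^{-d}$ on the right is $(\theta r^2|I|-\eta)/\gamma$. If $d\geq2$, this must vanish both for $|I|=1$ and for $|I|=d-1$. Thus $d=2$ and $\eta=r^2\theta$.
\end{proof}

\begin{lemma}
\label{lemma: multiplicity}
Either every block has $\rho=\delta_1$, or the list is \textup{(iv)} or \textup{(v)}.
\end{lemma}

\begin{proof}
By \eqref{eq: avg S} and \eqref{eq: avg RM}, $R_0(\chi)=\chi/(\gamma y^d)$. If $d=1$, then $\chi=ru$ and $\gamma=r$. If $d=2$, then $\gamma=-r$ and $\chi=r\sigma/2$, where $\sigma=u(y)+u(-y)$. From $u+u^2=y$ one finds $u(y)u(-y)=\sigma(1+\sigma)/2$, and then $-4y^2=\sigma(1+\sigma)^2(2+\sigma)$. Hence
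\begin{equation}
\label{eq: R0}
\frac1{R_0(\kappa)}=\begin{cases}1+\kappa/r&\text{if }d=1,\\(1+\kappa/r)(1+2\kappa/r)^2&\text{if }d=2.\end{cases}
\end{equation}
On $\rho X$, the product in \eqref{eq: residue} becomes $\prod(1-x^d)^{-r\theta}=\sum[r\theta]^\eta_\lambda K^\eta_\lambda(X^d)$, by \eqref{eq: jack binomial}. This gives the ratio of two coefficients of degree $s$ at $c=1-s$.

Suppose that there are at least two blocks. Then $w_1=r/c$ and $w'_1=r'/c$, so the value of $M/R$ at $c=-k$ is $r\theta/(r\theta+k)$. By Lemma \ref{lemma: line}, $1/R_0$ vanishes at $-1$. Hence $r=1$ for every block.

Suppose now that there is one block. The value of $N/R=w_{(k,1)}/w_{k+1}$ at $c=1-d(k+1)$ is $(r\theta-\eta)/(r\theta+k)$. By Lemma \ref{lemma: line},
\begin{equation}
\label{eq: dichotomy}
\text{either $\eta=r\theta$, or $1/R_0$ has a simple zero at $-1/d$.}
\end{equation}

Let $d=2$, so that $\eta=r^2\theta$. Then \eqref{eq: R0} and \eqref{eq: dichotomy} leave $r=1$, which is (v), and $r=\frac12$. In the second case $R_0=(1+4\kappa)^{-2}(1+2\kappa)^{-1}$. Count zeros minus poles of
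\begin{equation*}
\frac{w_k}{w_1^k}=\prod_{j=0}^{k-1}R(c,j)
\end{equation*}
in the half-plane $\re c<-3k$. A factor $(c+\beta j+\alpha)^\varepsilon$ of $R$ contributes $\varepsilon k(1-3/\re\beta)+O(1)$ if $\re\beta>3$, and $O(1)$ otherwise. The total exponent of each slope $\beta\neq0$ is read off from $R_0$, so the count is $-k/2+O(1)$. But $w_k$ has no poles in this half-plane, and for large $k$ the function $w_1$ has neither zeros nor poles there. So $r=\frac12$ is impossible.

Let $d=1$. Then $w_k=k!\sum_{|\lambda|=k}K_\lambda(1^r)/[c]_\lambda$. For $k\geq2$, the pole at $c=1-k$ comes from $(k)$ in $w_k$, and from $(k+1)$ and $(k,1)$ in $w_{k+1}$. By \eqref{eq: jack evaluation},
\begin{equation*}
\frac{w_{k+1}}{w_k}\bigg|_{c=1-k}=\frac{k+r\theta}{k+\theta}-\frac{(r-1)k(k+1)}{(k+\theta)(k-1+2\theta)},
\end{equation*}
which tends to $2-r$. If $r\neq2$, then $R=(c/r)w_{k+1}/w_k$ grows linearly along this line. By Lemma \ref{lemma: line}, $R_0$ has a pole at $-1$, and so $r=1$. If $r=2$, then \eqref{eq: R0} and \eqref{eq: dichotomy} give $\eta=2\theta$, which is (iv).
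\end{proof}

What remains is a calculation with one long row and two further boxes.

\begin{proof}[Proof of Theorem \ref{thm: classification}]
By Lemma \ref{lemma: multiplicity}, it may be assumed that every block has $\rho=\delta_1$. Then $w_k=1/(c)_k$. Put $z=c+k$ and $D=(1+\theta)(c-\theta)(c)_{k+2}$. For $\eta,\epsilon\geq0$, let
\begin{equation*}
H_{\eta,\epsilon}=\frac{A(z)}{c+1-\theta}+\frac{B(z)}{c-2\theta},
\end{equation*}
where
\begin{align*}
A(z)&=(\theta-\eta)(z-\theta)(z+1-\theta+2\epsilon),\\
B(z)&=(1+\eta)(z+1)(z-2\theta+2\epsilon).
\end{align*}
The key observation is that
\begin{equation}
\label{eq: criterion}
\begin{gathered}
\text{if $H_{\eta,\epsilon}$ is a ratio of products of linear polynomials in $c,k$,}\\
\text{then $\eta=\theta$ or $\epsilon=\theta/2$.}
\end{gathered}
\end{equation}
To see this, regard $c$ and $z$ as independent. By unique factorization, the numerator $A(z)(c-2\theta)+B(z)(c+1-\theta)$ is a product of linear polynomials. It has degree one in $c$, so its root
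\begin{equation*}
c=2\theta-\frac{(1+\theta)B(z)}{A(z)+B(z)}
\end{equation*}
is an affine function of $z$. The leading coefficient of $A+B$ is $1+\theta$, so the root is bounded as $z\to\infty$ and must be constant. Thus $A$ is a multiple of $B$. The monic quadratics in $A$ and $B$ differ by $(1+\theta)(\theta-2\epsilon)$, and \eqref{eq: criterion} follows.

Now apply \eqref{eq: two block} to $F_\theta(c;x,Y)$. The coefficients needed are
\begin{gather*}
V_{(k),(1)}=\frac{z-\theta}{(c-\theta)(c)_{k+1}},\qquad V_{(k),(2)}=\frac{(z-\theta)(z+1-\theta)}{(c-\theta)(c+1-\theta)(c)_{k+2}},\\
V_{(k),(1,1)}=\frac{(z+1)(z-2\theta)}{(c-\theta)(c-2\theta)(c)_{k+2}}.
\end{gather*}
For every parameter $\eta$, one has $K^\eta_{(1,1)}=e_2/(1+\eta)$ and $K^\eta_{(2)}=p_1^2/2-K^\eta_{(1,1)}$. So the coefficient of $x^kK^\eta_{(1,1)}(Y)/k!$ in $F_\theta(c;x,Y)$ is
\begin{equation}
\label{eq: mixed}
\frac{(\theta-\eta)V_{(k),(2)}+(1+\eta)V_{(k),(1,1)}}{1+\theta}=\frac{H_{\eta,0}}{D}.
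\end{equation}
At $\eta=0$, this expression is the coefficient of $x^ky_1y_2/k!$.

If there are at least two blocks and the second has parameter $\eta$, then \eqref{eq: mixed} is $w_{(k),(1,1)}$. Its ratio to $w_k$ splits into linear factors, so \eqref{eq: criterion} gives $\eta=\theta$. Any block may play the role of the second. If there were at least three blocks, then $w_{(k),(1),(1)}=H_{0,0}/D$ would contradict \eqref{eq: criterion}. This leaves (ii).

If there is one block, \eqref{eq: branching} with $j=1$ gives
\begin{equation*}
w_{(k,1)}=\frac{z-\theta+\eta}{(c-\theta)(c)_{k+1}}.
\end{equation*}
Then \eqref{eq: branching} with $j=2$ and \eqref{eq: mixed} give
\begin{equation*}
kD\,w_{(k,1,1)}=(k+2\eta)H_{\eta,0}-2\eta(1+\theta)(z+1-\theta+\eta)=kH_{\eta,\eta}.
\end{equation*}
The last equality holds because $(k+2\eta)(z+\alpha)-k(z+\alpha+2\eta)=2\eta(c+\alpha)$ for every $\alpha$, and $(\theta-\eta)(z-\theta)+(1+\eta)(z+1)=(1+\theta)(z+1-\theta+\eta)$. By \eqref{eq: criterion}, $\eta=\theta$ or $\eta=\theta/2$. These are (i) and (iii).
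\end{proof}

\section{Probabilistic Interpretation}

The coefficients $W_\lambda(c)$ are, up to a simple factor, moments of a Jacobi ensemble. The Jack polynomials involved have half the parameter of the ensemble. For $x,y\in\mathbf{C}^n$, let
\begin{equation*}
\mathcal{J}_\theta(b;x,y)=\sum_{\ell(\lambda)\leq n}\frac{K_\lambda(x)K_\lambda(y)}{[b]_\lambda K_\lambda(1^n)}
\end{equation*}
be the Bessel function of two matrix arguments.

\begin{corollary}
\label{cor: sonine}
Let $\theta>0$, let $n=2N$ be even, let $c>2(n-1)\theta$ be real, and put $b=c-(n-1)\theta$. Let $z\in[0,1]^N$ be random, with density proportional to
\begin{equation*}
\prod_iz_i^{c-(2n-3)\theta-1}(1-z_i)^{\theta-1}\prod_{i<j}|z_i-z_j|^{4\theta},
\end{equation*}
and let $y=(z_1,z_1,\dotsc,z_N,z_N)$. Then for $\ell(\lambda)\leq n$ and $x\in\mathbf{C}^n$,
\begin{equation*}
\mathbf{E}\,\frac{K_\lambda(y)}{K_\lambda(1^n)}=[b]_\lambda W_\lambda(c),\qquad F_{2\theta}(c;x)=\mathbf{E}\,\mathcal{J}_\theta(b;x,y).
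\end{equation*}
\end{corollary}

\begin{proof}
For this density, Kadell's integral of one Jack polynomial \cite{K97} states that
\begin{equation*}
\mathbf{E}\,\frac{K^{2\theta}_\mu(z)}{K^{2\theta}_\mu(1^N)}=\frac{[b]^{2\theta}_\mu}{[c]^{2\theta}_\mu}.
\end{equation*}
Expand both sides of $\prod_{i,j}(1-x_iz_j)^{-2\theta}=\prod_{i,j}(1-x_iy_j)^{-\theta}$ by the Jack limit of \eqref{eq: cauchy}, and take expectations. This gives
\begin{equation*}
{}_2F_1^{2\theta}(n\theta,b;c;x)=\sum_{\ell(\lambda)\leq n}[n\theta]_\lambda K_\lambda(x)\,\mathbf{E}\,\frac{K_\lambda(y)}{K_\lambda(1^n)}.
\end{equation*}
Since $c=n\theta+b-\theta$, comparison with \eqref{eq: gauss} proves the first formula. The bound on $c$ ensures that no denominator vanishes in $n$ variables.

The second formula now follows from \eqref{eq: bessel 1}. The sum and the expectation may be exchanged by \eqref{eq: jack binomial}, because Jack polynomials have non-negative coefficients and every linear factor of $[b]_\lambda$ is at least $c-2(n-1)\theta$.
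\end{proof}

Take $\theta=2$ and $b=2m$ for an integer $m\geq n$. Then $\mathcal{J}_2$ is an integral over compact symplectic groups \cite{Ro07}, and Corollary \ref{cor: sonine} becomes
\begin{equation*}
F_4\bigl(2(m+n-1);x\bigr)=\mathbf{E}\int_{\Sp(m)\times\Sp(n)}\exp\bigl(2\re\tr(UAVB^*)\bigr)\,dU\,dV.
\end{equation*}
Here $x_i\geq0$, the Haar measures have mass one, and $A$ and $B$ are the $m\times n$ diagonal matrices with entries $\sqrt{x_i}$ and $\sqrt{y_i}$. An odd number of variables is reached by setting $x_n=0$. The parameter of $F_4$ is that of Hermitian matrices over the octonions, which form a Jordan algebra only up to size three. The formula holds in every size.

\end{document}
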